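# Convergence of Cross-Domain Metric Sampling: A Short Proof and a Corrected Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-domain metric sampling builds a similarity on a target space by averaging a source kernel over $n$ random landmarks. The main theorem of Qi, Aggarwal and Huang bounds its error, with probability $1-\mu$, by a bias term plus $\sqrt2\,B\sqrt{\ln(2/\mu)/n}$, where $B$ bounds the kernel. In this paper, we show that this statement is false for some kernels with negative values, so that it has no proof in its printed generality. For nonnegative kernels, which include those of the original experiments, we prove it by one change of summation index, and lower $\sqrt2$ to $1$. For all bounded positive semi-definite kernels, a second elementary argument gives the constant $3/2$ with no bias term. The constant $1.475$ is already too small, so this correction is within two percent of the best possible.

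## 1 Introduction

Similarity is easier to measure between documents than between images. Qi, Aggarwal and Huang [10] therefore compare two images through the documents which are relevant to them. Their similarity is an expectation over pairs of documents, and it is estimated from all pairs in a finite sample. Their main theorem [10, Theorem 2] bounds the error of this estimate.

The difficulty is that pairs which share a document are dependent. The original proof handles this with a bounded-difference lemma and McDiarmid's inequality. Neither is needed. If the pairs $(i,j)$ are sorted by $i+j$ modulo $n$, then each class is a sum of independent terms, and the bound follows in a paragraph.

We do not prove the theorem for every kernel it claims to cover, because it is false in that generality. The original lemma overlooks about half of the terms affected by a landmark. For kernels of both signs, this invalidates the conclusion as well as the proof. We give a counterexample, and then prove a corrected bound under the full original hypotheses.

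Section 2 sets up the problem and states the results. Section 3 contains the short proof, and Section 4 compares it with earlier arguments. The counterexample is in Section 5, and Section 6 concludes. The corrected bound is proved in the appendix.

## 2 Problem Definition and Convergence Bounds

Fix target instances $\mathbf x$ and $\tilde{\mathbf x}$. Let $T$ be a transfer function with values in $[0,1]$, and let $k$ be a symmetric positive semi-definite source kernel with $|k|\le B$, where $B>0$. Both functions are assumed measurable. Write

$$
(2.1)\qquad h(\mathbf y,\mathbf z)=T(\mathbf x,\mathbf y)\,T(\tilde{\mathbf x},\mathbf z)\,k(\mathbf y,\mathbf z).
$$

Let the landmarks $\mathbf y_1,\mathbf y_2,\dots$ be i.i.d. with distribution $p$. The true similarity, the empirical similarity and the bias coefficient are

$$
(2.2)\qquad s=\mathbb E\,h(\mathbf y_1,\mathbf y_2),\qquad 
s_n=\frac1{n^2}\sum_{i,j=1}^n h(\mathbf y_i,\mathbf y_j),\qquad 
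\varrho=\mathbb E\,h(\mathbf y_1,\mathbf y_1)-s .
$$

Throughout, $n\ge1$, $0<\mu<1$, and

$$
\delta=\sqrt{\frac1n\ln\frac2\mu}.
$$

In this notation, Theorem 2 of [10] asserts that if $|k|<B$, then with probability at least $1-\mu$,

$$
(2.3)\qquad |s_n-s|\le\frac{|\varrho|}{n}+\sqrt2\,B\delta .
$$

Our first bound depends only on the range of $h$.

**THEOREM 1.** *If $h$ takes values in an interval of length $L>0$, then with probability at least $1-\mu$,*

$$
(2.4)\qquad |s_n-s|\le\frac{|\varrho|}{n}+L\delta .
$$

**REMARK 1.** Since $0\le T\le1$, an interval which contains $0$ and the values of $k$ also contains the values of $h$. Hence Theorem 1 gives (2.3) as printed whenever $k\ge-(\sqrt2-1)B$. If $k\ge0$, then $L=B$ is allowed, and (2.4) is stronger than (2.3). This covers the linear and cosine kernels on term frequencies used in [10]. For an arbitrary kernel, we may take $L=2B$.

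Positive semi-definiteness lowers this last constant from $2$ to $3/2$ and removes the bias term.

**THEOREM 2.** *For all $k$, $T$ and $p$ as above, with probability at least $1-\mu$,*

$$
(2.5)\qquad |s_n-s|\le\tfrac32\,B\delta .
$$

In particular, (2.3) holds for every positive semi-definite kernel once $B\ge1.061\sup|k|$. Some such margin is necessary.

**THEOREM 3.** *The assertion (2.3) is false for some positive semi-definite kernel with $|k|<B$. It remains false if $\sqrt2$ is replaced by $1.475$.*

## 3 Convergence by Pairing the Landmarks

We use Hoeffding's lemma [6]: if $Z$ takes values in an interval of length $l$, then for all real $\lambda$,

$$
(3.6)\qquad \ln\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le\lambda^2l^2/8 .
$$

Indeed, the left side and its first derivative vanish at $\lambda=0$. Its second derivative is the variance of $Z$ under the law reweighted by $e^{\lambda Z}$. This is at most $l^2/4$, since $Z$ is within $l/2$ of the midpoint of the interval.

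*Proof of Theorem 1.* Read indices modulo $n$ and substitute $j=r-i$:

$$
(3.7)\qquad s_n=\frac1n\sum_{r=1}^nA_r,\qquad A_r=\frac1n\sum_{i=1}^n h(\mathbf y_i,\mathbf y_{r-i}).
$$

For fixed $r$, the sets $\{i,r-i\}$ partition the indices into blocks of size $d\le2$. Different blocks contribute independently to $A_r$, and the contribution of a block lies in an interval of length $dL/n$. The block sizes satisfy $\sum d^2\le2\sum d=2n$. By convexity of the exponential and (3.6),

$$
\mathbb E\,e^{\lambda(s_n-\mathbb Es_n)}\le\frac1n\sum_{r=1}^n\mathbb E\,e^{\lambda(A_r-\mathbb EA_r)}\le e^{\lambda^2L^2/(4n)} .
$$

Markov's inequality with $\lambda=\pm2n\delta/L$ gives

$$
\mathbb P(|s_n-\mathbb Es_n|>L\delta)\le2e^{-n\delta^2}=\mu .
$$

Finally, the $n$ diagonal terms in (2.2) have mean $s+\varrho$ and the others have mean $s$. Thus $\mathbb Es_n=s+\varrho/n$, and (2.4) follows. ∎

## 4 Related Work

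The proof in [10] applies McDiarmid's inequality, which is usually derived from (3.6) through a martingale. It also needs the estimate that replacing one landmark moves $s_n$ by at most $2B/n$ [10, Lemma 2]. The proof of that estimate counts one row of the matrix $[h(\mathbf y_i,\mathbf y_j)]$ and omits the matching column. For $k\ge0$ the estimate is still true, since $2n-1$ entries change by at most $B$ each. For $k(y,z)=yz$ and $T=1$, changing one of $n$ landmarks equal to $1$ into $-1$ moves $s_n$ by $4(n-1)/n^2$. With the valid estimate $4B/n$, this method gives $2\sqrt2$ in (2.3).

The simplest earlier route known to us is that of Hoeffding [6, Section 5], and the idea of averaging independent sums under the exponential is his. In that route, one symmetrizes $h$, absorbs the diagonal into a new kernel depending on $n$, and writes the resulting U-statistic as an average over $n!$ permutations of sums with $\lfloor n/2\rfloor$ terms. For even $n$ this already yields (2.4). The floor was removed for U-statistics by Wang, Guo and Ramon [11] using fractional matchings, and for sampling without replacement by Ai et al. [1]. Janson [7] obtains independent sums from colorings of a dependency graph. The closest argument to ours is that of Ke [8], who uses a weighted average over the classes of an edge coloring supplied by Vizing's theorem.

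Section 3 is a streamlined form of these arguments, and coloring by $i+j$ is the classical round-robin schedule. The simplification comes from applying it to the whole square of ordered pairs, diagonal included. The decomposition is then a substitution. It needs no symmetrization, auxiliary kernel, permutation count, parity distinction, weights or coloring theorem.

These arguments use only the range of $h$, and give the constant $2$ for signed kernels. The proof of Theorem 2 also uses the feature space of $k$. It combines the hyperbolic cosine method of Pinelis [9] with a scalar inequality of Bercu and Touati [2, (A.4)], which extends one of Delyon [4]. Martinez-Taboada and Ramdas [5] earlier combined the hyperbolic cosine with an empirical variance, and Wolfer and Alquier [12] gave variance-sensitive bounds for kernel means. We know of no earlier statement of Theorem 2 or Theorem 3.

## 5 A Counterexample

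In this section, we prove Theorem 3 and compare the resulting constants.

**5.1 Source Distribution.** Let $y=1$ with probability $3/4$ and $y=-1$ otherwise. Take $T=1$ and the linear kernel $k(y,z)=yz$ on these two points. Clipping both arguments to $[-1,1]$ extends it to a continuous kernel bounded by $1$ on the whole line. Any $B>1$ is admissible, and

$$
s=\frac14,\qquad \varrho=\frac34,\qquad s_n=\Big(\frac1n\sum_{i=1}^n y_i\Big)^2 .
$$

**5.2 Results.**

*Proof of Theorem 3.* Let $n$ be a multiple of $20$, and let $G$ be the event that exactly $19n/20$ landmarks equal $1$. On $G$,

$$
s_n-s=0.9^2-0.25=0.56 .
$$

We bound $\mathbb P(G)$ by the method of types [3]. If $1$ had probability $19/20$, then $19n/20$ would be the most likely of the $n+1$ possible counts, and $G$ would have probability at least $1/(n+1)$. Multiplying by the likelihood ratio gives

$$
(5.8)\qquad \mathbb P(G)\ge\frac{e^{-nD}}{n+1},\qquad D=\frac{19}{20}\ln\frac{19}{15}+\frac1{20}\ln\frac15=0.144097\ldots
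$$

Choose $\mu=e^{-0.1441n}/(n+1)$. Then $\mathbb P(G)>\mu$ and

$$
\delta^2=0.1441+\frac{\ln(2n+2)}n .
$$

For $n=2000$ and $B=1.01$, we have $\delta^2<0.149$, so the right side of (2.3) is below $0.552$. Hence (2.3) fails on $G$, an event of probability greater than $\mu$.

With $1.475$ in place of $\sqrt2$, the right side tends to $1.475\sqrt{0.1441}<0.56$ as $n\to\infty$ and $B\downarrow1$. That bound therefore fails as well. ∎

**REMARK 2.** The sigmoid transfer function of [10] does not avoid the example. Append the constant coordinate $0.05$ to both source points, so that $|k|\le1.0025<1.01$. Let the sigmoid read only this coordinate and output $0.999$. Then $s_n-s$ and $\varrho$ are multiplied by $0.999^2$, and the deviation on $G$ still exceeds $0.558$.

The example uses a very small $\mu$. It refutes the stated constant and leaves the rate $O(1/\sqrt n)$ intact. Table 1 collects the constants.

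Table 1: Coefficient of $B\delta$ in the error bound.

| Source | $k\ge0$ | All positive semi-definite $k$ |
|---|---|---|
| Statement in [10] | $\sqrt2$ | $\sqrt2$ (false) |
| Argument of [10], repaired | $\sqrt2$ | $2\sqrt2$ |
| Theorem 1 (also [6] for even $n$) | $1$ | $2$ |
| Theorem 2, with no bias term | $1.5$ | $1.5$ |
| Necessary, by Theorem 3 | N/A | more than $1.475$ |

## 6 Conclusion

For nonnegative kernels, the convergence theorem of cross-domain metric sampling follows, with a better constant, from a change of index and Hoeffding's lemma. For general positive semi-definite kernels, the printed statement is false. The best constant lies between $1.475$ and $1.5$, and we have not determined it exactly.

## Appendix

**Proof of Theorem 2.** The proof rests on two lemmas. Put $a=9/32$. The first lemma is due to Bercu and Touati [2], and we include its proof.

**LEMMA 1.** *For all real $u$, we have $e^{u-au^2}\le1+u+au^2$.*

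*Proof.* The right side is positive because $4a>1$. The function $\ln(1+u+au^2)-u+au^2$ vanishes at $0$, and its derivative

$$
\frac{u\,(8+9u)^2}{512\,(1+u+au^2)}
$$

is nonpositive for $u<0$ and nonnegative for $u>0$. ∎

**LEMMA 2.** *Let $\xi_1,\dots,\xi_n$ be bounded i.i.d. vectors of mean zero in a Euclidean space. Let $\bar\xi$ be their average and $\sigma^2=\mathbb E\|\xi_1\|^2$. Let $c>0$ and $\theta=1+2ac$. With probability at least $1-2e^{-nc}$,*

$$
(\mathrm A.1)\qquad \theta\,(\|\bar\xi\|-c)\le a\Big(\sigma^2+\frac1n\sum_{i=1}^n\|\xi_i\|^2\Big).
$$

*Proof.* Lemma 1 at $u=v-c$ reads

$$
(\mathrm A.2)\qquad e^{\theta v-av^2}\le g(v^2)+\beta v,
$$

where $g(\tau)=e^{c+ac^2}(1-c+ac^2+a\tau)$ and $\beta=e^{c+ac^2}(1-2ac)$.

Let $w$ and $z$ be vectors. Write $w=\|w\|\mathbf e$ with $\mathbf e$ a unit vector, and put $v=\langle\mathbf e,z\rangle$. We claim that

$$
(\mathrm A.3)\qquad e^{-a\|z\|^2}\cosh(\theta\|w+z\|)\le g(\|z\|^2)\cosh(\theta\|w\|)+\beta v\sinh(\theta\|w\|).
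$$

Fix $\|w\|$ and $\|z\|$, and let $v$ vary in $[-\|z\|,\|z\|]$. The right side is affine in $v$. The left side is convex in $v$, because $\|w+z\|^2=\|w\|^2+2\|w\|v+\|z\|^2$ and $\cosh\sqrt\tau=\sum_j\tau^j/(2j)!$ is convex for $\tau\ge0$. It therefore suffices to check $v=\pm\|z\|$. There the left side equals

$$
\tfrac12e^{\theta\|w\|}e^{\theta v-av^2}+\tfrac12e^{-\theta\|w\|}e^{-\theta v-av^2},
$$

and (A.2) at $v$ and at $-v$ gives the claim.

Take $z=\xi_i$ in (A.3), with $w$ fixed. The last term has mean zero, and $\mathbb E\,g(\|\xi_i\|^2)=g(\sigma^2)\le e^{2ac^2+a\sigma^2}$. Integrating out $\xi_n,\dots,\xi_1$ in turn, with $w=\xi_1+\dots+\xi_{i-1}$ at step $i$, gives

$$
\mathbb E\Big[e^{-a\sum_i\|\xi_i\|^2}\cosh(\theta n\|\bar\xi\|)\Big]\le e^{n(2ac^2+a\sigma^2)} .
$$

If (A.1) fails, the quantity in brackets exceeds $\frac12e^{n(\theta c+a\sigma^2)}$. Since $\theta c=c+2ac^2$, Markov's inequality bounds the probability of this by $2e^{-nc}$. ∎

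We now turn to the theorem. By scaling, let $B=1$, and put $t=3\delta/2$.

*Finitely supported $p$.* Factor the kernel matrix on the support as $k(\mathbf y,\mathbf z)=\langle\phi(\mathbf y),\phi(\mathbf z)\rangle$, where $\phi$ takes values in a Euclidean space and $\|\phi\|\le1$. The vectors

$$
X_i=\big(T(\mathbf x,\mathbf y_i)\phi(\mathbf y_i),\;T(\tilde{\mathbf x},\mathbf y_i)\phi(\mathbf y_i)\big)
$$

satisfy $\|X_i\|^2\le2$. Let $m$ be their expectation and $\bar X$ their average, and put

$$
r=\|\bar X-m\|,\qquad q=\tfrac12\|\bar X+m\| .
$$

The map $J$ which swaps the two halves of a vector is a symmetric isometry. We have $2s_n=\langle J\bar X,\bar X\rangle$ and $2s=\langle Jm,m\rangle$, so

$$
|s_n-s|=\tfrac12\big|\langle J(\bar X-m),\bar X+m\rangle\big|\le rq .
$$

It remains to show that $rq\le t$ with probability at least $1-\mu$. Expanding the squares gives

$$
\mathbb E\|X_1-m\|^2+\frac1n\sum_{i=1}^n\|X_i-m\|^2\le4-2\langle\bar X,m\rangle=4-2q^2+\frac{r^2}2 .
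$$

Apply Lemma 2 with $c=\delta^2$ and $\xi_i=\lambda(X_i-m)$, where $\lambda=4\delta/3$. Then $2e^{-nc}=\mu$, $\lambda=2c/t$, $a\lambda^2=c/2$ and $\theta=1+t^2/4$. Dividing (A.1) by $c$, we find that with probability at least $1-\mu$,

$$
\Big(1+\frac{t^2}4\Big)\Big(\frac{2r}t-1\Big)\le2-q^2+\frac{r^2}4 ,
$$

or equivalently,

$$
(\mathrm A.4)\qquad \frac{2r}t+q^2-3\le\frac{(r-t)^2}4 .
$$

Suppose that $rq>t$. The parallelogram law gives $r^2+4q^2\le8$, so $r<3$ and $t<rq\le2$. Hence $0<tr<6$, and

$$
\frac{2r}t+q^2-3>\frac{2r}t+\frac{t^2}{r^2}-3=(r-t)^2\Big(\frac2{tr}+\frac1{r^2}\Big)\ge\frac{(r-t)^2}4 .
$$

This contradicts (A.4). Thus (A.4) implies $rq\le t$, as required.

*General $p$.* Take $N\ge n$ landmarks, and draw $n$ of their indices independently and uniformly. Let $s_n^*$ be the empirical similarity of this resample. Given the landmarks, the resample is i.i.d. from a finitely supported distribution whose true similarity is $s_N$. Hence $\mathbb P(|s_n^*-s_N|>t)\le\mu$.

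The drawn indices are distinct with probability $\pi_N\to1$. Given that they are distinct, $(s_n^*,s_N)$ has the same law as $(s_n,s_N)$. For every $\eta>0$, it follows that

$$
\mathbb P(|s_n-s|>t+\eta)\le\frac{\mu}{\pi_N}+\mathbb P(|s_N-s|>\eta).
$$

The last term tends to $0$ by Theorem 1. Letting $N\to\infty$ and then $\eta\downarrow0$ proves (2.5). ∎

## References

[1] J. AI, Y. CHEN, O. KUŽELKA, AND Y. WANG, *Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics*, arXiv:2611.10551, 2026.

[2] B. BERCU AND T. TOUATI, *New insights on concentration inequalities for self-normalized martingales*, arXiv:1810.10590, 2018.

[3] T. M. COVER AND J. A. THOMAS, *Elements of Information Theory*, 2nd ed., Wiley, 2006, Chapter 11.

[4] B. DELYON, *Exponential inequalities for sums of weakly dependent variables*, Electronic Journal of Probability, 14 (2009), pp. 752–779.

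[5] D. MARTINEZ-TABOADA AND A. RAMDAS, *Empirical Bernstein in smooth Banach spaces*, arXiv:2409.06060, 2024.

[6] W. HOEFFDING, *Probability inequalities for sums of bounded random variables*, Journal of the American Statistical Association, 58 (1963), pp. 13–30.

[7] S. JANSON, *Large deviations for sums of partly dependent random variables*, Random Structures and Algorithms, 24 (2004), pp. 234–248.

[8] Z. T. KE, *Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs*, arXiv:2607.17048, 2026.

[9] I. PINELIS, *Optimum bounds for the distributions of martingales in Banach spaces*, Annals of Probability, 22 (1994), pp. 1679–1706.

[10] G.-J. QI, C. AGGARWAL, AND T. HUANG, *Transfer learning of distance metrics by cross-domain metric sampling across heterogeneous spaces*, in Proceedings of the SIAM International Conference on Data Mining, 2012.

[11] Y. WANG, Z.-C. GUO, AND J. RAMON, *Learning from networked examples*, Proceedings of Machine Learning Research, 76 (2017), pp. 641–666.

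[12] G. WOLFER AND P. ALQUIER, *Variance-aware estimation of kernel mean embedding*, arXiv:2210.06672, 2022.
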